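# Convergence and minimax rates of model aggregation for high-dimensional Bayesian optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional Bayesian optimization often relies on surrogates fitted to low-dimensional embeddings. The MamBO algorithm of Wang, Zhang, Ng and Pedrielli (2022) aggregates such surrogates, each trained on a random subset of the data. Its main theorem asserts convergence, without a rate. We show that this assertion fails as stated, and we prove stronger guarantees for a version in which each submodel's variance is rescaled. With Gaussian embeddings of dimension $d_0$, the algorithm converges for every continuous objective of effective dimension at most $d_0$, and this threshold is exact. Appending the single feature $|x|^2$ before embedding gives convergence for every continuous objective, even when $d_0=1$. We also prove finite-budget bounds on the cube. For objectives of any smoothness $\nu>0$ with an unknown $k$-dimensional active subspace, suitable configurations reach error $\widetilde O(N^{-\nu/(2\nu+k)})$ with $N$ noisy evaluations. This is minimax optimal up to logarithms. All guarantees use Matérn kernels and allow arbitrary aggregation weights, re-estimated kernel parameters and unknown heteroscedastic noise variances.

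## 1 Introduction

Tuning a learning algorithm or a simulation model means optimizing a function that is costly to evaluate, noisy, and has many inputs. We consider the problem

$$f^*=\min_{x\in\mathcal X}f(x),\qquad y(x)=f(x)+\xi(x),$$

where $\mathcal X\subset\mathbb R^d$ is compact, $f$ is continuous, and the law of the centered noise $\xi(x)$ may vary with $x$. The objective has *effective dimension at most $k$* if $f(x)$ depends only on $Ax$ for some $k\times d$ matrix $A$.

### 1.1 Motivation

Bayesian optimization (BO) with one Gaussian process (GP) scales poorly in both dimension and sample size. Wang et al. (2022) address the two difficulties together. Their algorithm, MamBO, splits the data at random, fits a GP to an embedding of each part, and maximizes the expected improvement (EI) of a weighted sum of these submodels. Their Theorem 2 states that the lowest sample mean converges to $f^*$ when the kernel parameters and noise variances are known.

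That statement does not limit how much an embedding may discard, and it says nothing about the budget needed for a given accuracy. We treat both questions.

### 1.2 Related Work

The theory of EI mostly concerns a single GP on the full space. Without noise, Vazquez and Bect (2010) prove convergence for objectives in the reproducing kernel Hilbert space (RKHS), and Bull (2011) gives rates. Yarotsky (2013) shows that EI with a squared exponential kernel can fail on a smooth objective. With noise, Pedrielli et al. (2020) prove convergence under growing replication. Wang et al. (2026) allow unknown heteroscedastic variances and obtain the Matérn rate $\widetilde O(N^{-(2\nu-d)/(4\nu+2d)})$, which is informative only when $d<2\nu$.

The minimax exponent is $\nu/(2\nu+d)$ (Scarlett et al., 2017). It is attained by maximum variance sampling with a full GP (Vakili et al., 2021). Maran and Szepesvári (2026) control misspecification by splitting the domain, following Janz et al. (2020). These exponents involve the ambient dimension.

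Guarantees for random embeddings usually concern methods that query inside the sampled subspace (Wang et al., 2016; Kirschner et al., 2019; Cartis et al., 2020). There the surrogate models a true restriction of $f$. Djolonga et al. (2013) instead learn the active subspace, under a nondegeneracy condition on the gradients. MamBO projects data collected throughout $\mathcal X$, so its submodels are generally misspecified and these analyses do not apply.

### 1.3 Illustration and Contributions

Let $\mathcal S_k$ be the union of the $k$-dimensional faces of $[-1,1]^d$. A standard fact from linear programming is that

$$A\mathcal S_k=A[-1,1]^d\quad\text{whenever }\operatorname{rank}A\le k.\tag{1}$$

To see this, take an extreme point of $\{x'\in[-1,1]^d:Ax'=Ax\}$. If $k+1$ of its coordinates lay in $(-1,1)$, we could move both ways along a nonzero vector of $\ker A$ supported on them.

**Example 1.** Run MamBO on $[-1,1]^d$ with any kernel and any linear embeddings. Suppose that, in each iteration, the embeddings with positive weight stack into a matrix of rank at most $k<d$. Let

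$$f(x)=-\prod_{l=1}^{k+1}\bigl(1-(x^{(l)})^2\bigr),$$

where $x^{(l)}$ is the $l$-th coordinate. Then $f^*=-1$, while $f=0$ on $\mathcal S_k$.

Let $x$ be an unsampled maximizer of EI. By (1), some $x'\in\mathcal S_k$ has the same image under the stacked matrix. EI is constant on the segment from $x'$ to $x$, so there is an unsampled maximizer with $f\ge-1/2$. Choose such a point in every iteration. The sample means become uniformly accurate (Lemma 3(a) below), so almost surely the returned value has limit inferior at least

$$\min\{-1/2,f(x_1),\dots,f(x_{n_0})\}.$$

This exceeds $f^*$ unless the initial design $x_1,\dots,x_{n_0}$ already contains a minimizer.

Thus Lemma 1 and Theorem 2 of Wang et al. (2022) do not hold for arbitrary choices among maximizers. Their proof of the lemma uses that a bound $G_n(x;x_0)$ on EI vanishes as $x\to x_0$. In their notation, its limit is $2M+\epsilon'B>0$.

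Our contributions are as follows.

1. For a rescaled MamBO, we find the largest effective dimension at which linear Gaussian embeddings guarantee convergence. One extra input feature removes this restriction (Theorem 1).
2. With the usual stochastic GP submodels, we obtain the minimax exponent in the effective dimension for Hölder objectives (Theorem 2).
3. With one norm changed in the submodels, we obtain that exponent for every smoothness. An unknown departure from the low-dimensional structure costs only a constant multiple of its size (Theorem 3).

To our knowledge, these are the first rates for EI with a subsampled and embedded aggregate. Section 2 gives background, Section 3 defines the algorithm, Section 4 states the results, and Section 5 concludes. Proofs are in the appendix.

## 2 Background

### 2.1 Stochastic GP Model

Let $K$ be a kernel with RKHS $(\mathcal H,\|\cdot\|)$, and write $K_z=K(z,\cdot)$. Suppose we have sample means $\bar y_j$ at inputs $z_j$, $j\in I$, together with nuggets $\lambda_j>0$. For $p\in\{1,2\}$ and $a\in\mathbb R^I$, define

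$$Q_z(a)^2=\Bigl\|K_z-\sum_{j\in I}a_jK_{z_j}\Bigr\|^2+\bigl\|(\lambda_ja_j)_{j\in I}\bigr\|_p^2 .$$

Fix a minimizer $a(z)$. The *predictor* is $a(z)^\top\bar y$, and the *width* is $W(z)=Q_z(a(z))>0$.

For $p=2$, these are the posterior mean and standard deviation of the stochastic GP model with noise variances $\lambda_j^2$. For $p=1$, the second term is the largest error variance over all correlations between the errors. This version comes from optimal recovery with bounded errors (Micchelli and Rivlin, 1977; see also Maddalena et al., 2021). It requires a convex program for each prediction.

### 2.2 Bayesian Optimization

Given a design $x_1,\dots,x_n$, let $\bar y_n^*$ be the lowest sample mean, attained at $\hat x_n$. BO chooses $x_{n+1}$ by maximizing an acquisition function. We measure the error of both the returned value and the returned point:

$$\mathcal E_n=\max\{|\bar y_n^*-f^*|,\ f(\hat x_n)-f^*\}.$$

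## 3 Scaled MamBO

### 3.1 Aggregated Model

Fix the number $m$ of submodels. In iteration $n$, draw a partition $I_1,\dots,I_m$ of $\{1,\dots,n\}$ and embeddings $\psi_1,\dots,\psi_m$ into $\mathbb R^{d_0}$. Submodel $i$ uses the inputs $z_j=\psi_i(x_j)$, $j\in I_i$, and has predictor $\mu_i$ and width $W_i$. With $p'$ conjugate to $p$, define its scale $\hat\sigma_i$ by

$$R_i(g)^2=\|g\|^2+\Bigl\|\Bigl(\frac{\bar y_j-g(z_j)}{\lambda_j}\Bigr)_{j\in I_i}\Bigr\|_{p'}^2,\qquad \hat\sigma_i=\max\Bigl\{1,\inf_{g\in\mathcal H}R_i(g)\Bigr\}.$$

For $p=2$, the squared infimum is $\bar y^\top\Sigma^{-1}\bar y$, where $\Sigma$ is the kernel matrix plus $\operatorname{diag}(\lambda_j^2)$. It needs no further matrix factorization. Using the norm of the fit as a scale is an idea of Bull (2011).

For weights $w_i\ge0$ that sum to one, the aggregated mean and variance are

$$\mu(x)=\sum_iw_i\,\mu_i(\psi_i(x)),\qquad v(x)^2=\sum_iw_i^2\hat\sigma_i^2\,W_i(\psi_i(x))^2 .$$

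The model of Wang et al. (2022) has $p=2$, $\hat\sigma_i=1$, linear embeddings and Bayes weights. Our weights may depend on the data in any way.

### 3.2 Acquisition Function

Let $\tau(t)=\mathbb E(t+Z)^+$ with $Z$ standard normal. The expected improvement is

$$\mathrm{EI}(x)=v(x)\,\tau\bigl((\bar y_n^*-\mu(x))/v(x)\bigr).$$

### 3.3 The Algorithm

**Algorithm 1.** Take a search set $\mathcal S\subset\mathcal X$ and initial points $x_1,\dots,x_{n_0}\in\mathcal S$. For $n=n_0,n_0+1,\dots$:

1. *Allocation.* Bring every design point to at least $s_n$ replications. Further replications may be assigned by any rule. Report $\hat x_n$ and $\bar y_n^*$.
2. *Modeling.* Draw the partition and the embeddings, and build the aggregated model.
3. *Search.* Choose any $x_{n+1}\in\mathcal S$ with $\mathrm{EI}(x_{n+1})\ge\frac12\sup_{\mathcal S}\mathrm{EI}$.

## 4 Convergence Analysis

The following assumptions hold throughout.

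**Assumption 1.** Given the history up to the choice of $x_j$, the noise terms at $x_j$ are i.i.d. and satisfy $\mathbb Ee^{t\xi}\le e^{\sigma_0^2t^2/2}$ for all real $t$, where $\sigma_0>0$. The sequence $s_n$ is deterministic and nondecreasing, and $s_n/\log n\to\infty$.

**Assumption 2.** Each kernel is a Matérn kernel of fixed smoothness $\nu$ plus a bounded constant $\Omega\ge0$, which represents a constant trend. Its variance and length scales may be re-estimated in any way within fixed compact subsets of $(0,\infty)$.

**Assumption 3.** For some $\alpha>0$, given the past, $\mathbb P(I_i\cap J=\emptyset)\le e^{-\alpha|J|}$ for all $i$ and all $J\subset\{1,\dots,n\}$. The tuple $(\psi_1,\dots,\psi_m)$ is drawn from a fixed law, independently of the past.

The condition on $s_n$ is equivalent to that of Wang et al. (2022). Assigning points to subsets independently and uniformly gives $\alpha=1/m$. Below, $\Pi_1,\dots,\Pi_m$ are independent matrices with $d_0$ rows and standard normal entries.

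### 4.1 Convergence

**Theorem 1.** *Let $\mathcal S=\mathcal X$ and $p\in\{1,2\}$. Suppose that the largest nugget tends to zero almost surely.*

*(a) If $\psi_i(x)=\Pi_i(x,|x|^2)$, with any $d_0\ge1$, then for every continuous $f$, almost surely the design is dense in $\mathcal X$ and $\mathcal E_n\to0$.*

*(b) If $\psi_i(x)=\Pi_ix$, then $\mathcal E_n\to0$ almost surely for every continuous $f$ of effective dimension at most $d_0$.*

*(c) The threshold in (b) is exact. If $\mathcal X=[-1,1]^d$ and $d_0<d$, convergence fails for a polynomial of effective dimension $d_0+1$ and some admissible weights and search choices.*

The main step is the following replacement for the density lemma of Wang et al. (2022). Call a continuous map $\psi:\mathcal X\to\mathbb R^{d_0}$ *reachable* if, for every $r>0$, the event $\max_i\sup_x|\psi_i(x)-\psi(x)|\le r$ has positive probability.

**Lemma 1.** *Let $\mathcal S=\mathcal X$, and let the largest nugget tend to zero almost surely. If $\psi$ is reachable, then $\{\psi(x_n)\}$ is almost surely dense in $\psi(\mathcal X)$.*

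No submodel needs to be correctly specified, because the scales cancel when EI is compared at two points. Gutmann (2001) proves density in a similar spirit for a radial basis function method. Part (a) combines the lemma with the paraboloid lifting of computational geometry (Edelsbrunner and Seidel, 1986).

### 4.2 Rates

Let $\mathcal X=[-1,1]^d$ and $1\le k\le d$. We consider two settings.

- **(C) Unknown coordinates.** The objective depends on $k$ unknown coordinates, and $\mathcal S=\mathcal X$. Each $\psi_i$ independently keeps a uniformly random set of $k$ coordinates, in increasing order.
- **(G) Unknown general subspace.** The objective has effective dimension at most $k$, and $\mathcal S=\mathcal S_k$. By (1), $\mathcal S$ contains a global minimizer. The embeddings are Gaussian, as specified in each theorem.

Fix $\delta\in(0,1)$ and set $L_n=\log(8n/\delta)$. Constants $C,c>0$ may depend on $d,k,d_0,m,\alpha,\nu,\sigma_0,n_0$, the ranges in Assumption 2, and the bound $B$ below. They do not depend on $n$, $\delta$, the weights, the active subspace, or otherwise on $f$.

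**Theorem 2.** *Let $\nu<1$ and $p\in\{1,2\}$, with nuggets at most $\sigma_0/\sqrt{s_n}$ in iteration $n$. Assume (C), or assume (G) with $\psi_i(x)=\Pi_ix$ and $d_0\ge k+1$. Suppose $|f|\le B$ and $|f(x)-f(x')|\le B|x-x'|^\nu$. Then, with probability at least $1-\delta$, for all $n\ge2n_0$,*

$$\mathcal E_n\le C\Bigl\{(L_n/n)^{\nu/k}+\sqrt{L_n/s_{\lceil n/2\rceil}}\Bigr\}.$$

The true standard errors of the sample means satisfy this bound on the nuggets.

For higher smoothness in (G), assign each $x\in\mathcal S_k$ to one $k$-face containing it, and let $o(x)$ be the center of that face. Call a continuous $f_0$ *$B$-smooth* if it has the structure in (C) or (G) and the following holds. As a function of its active coordinates in (C), or on each $k$-face in (G), it extends to $\mathbb R^k$ with $H^{\nu+k/2}$ norm at most $B$. This Sobolev space is the $k$-dimensional Matérn RKHS.

**Theorem 3.** *Let $\nu>0$ and $p=1$. In iteration $n$, set every nugget to $\bar\lambda_n=(L_n^2/n)^{\nu/k}$, and take $s_n=\lceil6\sigma_0^2L_n/\bar\lambda_n^2\rceil$. Use the search set and embeddings of (C), or those of (G) with $\psi_i(x)=\Pi_i(x,o(x))$ and $d_0\ge2k+1$. Suppose $\sup_{\mathcal X}|f-f_0|\le\eta$ for some $B$-smooth $f_0$ and some unknown $\eta\ge0$. Then, with probability at least $1-\delta$, for all $n\ge2n_0$,*

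$$\mathcal E_n\le C\bigl\{(L_n^2/n)^{\nu/k}+\eta\bigr\}.$$

**Corollary 1.** *Suppose the allocation stage uses $N=O(ns_n)$ replications in total. Theorem 2 with $s_n=\lceil n^{2\nu/k}\rceil$, and Theorem 3 with $\eta=0$, give*

$$\mathcal E_n=\widetilde O\bigl(N^{-\nu/(2\nu+k)}\bigr).$$

*Under Gaussian noise, no method has a better worst-case exponent on either class, even if it knows the active subspace.*

**Remark 1.** The proofs use only the iterations with favorable embeddings, and allow any search choices in the others. Embedding laws can therefore be mixed. If a coin toss in each iteration selects either the embeddings of Theorem 1(a) or those of (C), a single algorithm converges for every continuous objective and keeps the optimal exponent in (C).

**Remark 2.** The exponent is free of $d$, but in (G) the constant must grow at least exponentially in $d$ for any method. Take $f(x)=-\varphi(a^\top x/d)$ with $a$ uniform on $\{\pm1\}^d$, where $\varphi$ is smooth, vanishes on $(-\infty,1/2]$, and has $\varphi(1)=1$. By Hoeffding's inequality, a given query has $f(x)\ne0$ with probability at most $e^{-d/8}$. This is the familiar obstruction for ridge functions (Mayer et al., 2015). Also, given (1), one could reach the same exponent by running an optimal method on each face separately. The content of Theorems 2 and 3 is that the aggregated EI search reaches it.

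## 5 Conclusions

After rescaling, MamBO with linear Gaussian embeddings is guaranteed to converge exactly up to the embedding dimension. One quadratic feature extends the guarantee to all continuous objectives. Suitable configurations also attain the minimax exponent of the effective dimension, despite subsampling and arbitrary weights.

Several questions remain. Example 1 uses an unfavorable choice among tied maximizers, and we do not settle the original algorithm under random tie-breaking. Our guarantees do not cover the squared exponential kernel. The optimal replication schedules use $\nu$ and $k$. Finally, the constants are large, and we have not studied performance at practical budgets.

## References

- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.
- Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. *JMLR* 12.
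- Cartis, C., Massart, E. and Otemissov, A. (2020). Constrained global optimization of functions with low effective dimensionality using multiple random embeddings. arXiv:2009.10446.
- Djolonga, J., Krause, A. and Cevher, V. (2013). High-dimensional Gaussian process bandits. *NeurIPS*.
- Edelsbrunner, H. and Seidel, R. (1986). Voronoi diagrams and arrangements. *Discrete Comput. Geom.* 1.
- Gutmann, H.-M. (2001). A radial basis function method for global optimization. *J. Global Optim.* 19.
- Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.* 2.
- Janz, D., Burt, D. and González, J. (2020). Bandit optimisation of functions in the Matérn kernel RKHS. *AISTATS*.
- Kirschner, J., Mutný, M., Hiller, N., Ischebeck, R. and Krause, A. (2019). Adaptive and safe Bayesian optimization in high dimensions via one-dimensional subspaces. *ICML*.
- Maddalena, E. T., Scharnhorst, P. and Jones, C. N. (2021). Deterministic error bounds for kernel-based learning techniques under bounded noise. *Automatica* 134.
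- Maran, D. and Szepesvári, C. (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.
- Mayer, S., Ullrich, T. and Vybíral, J. (2015). Entropy and sampling numbers of classes of ridge functions. *Constr. Approx.* 42.
- Micchelli, C. A. and Rivlin, T. J. (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*.
- Pedrielli, G., Wang, S. and Ng, S. H. (2020). An extended two-stage sequential optimization approach: Properties and performance. *Eur. J. Oper. Res.* 287.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Scarlett, J., Bogunovic, I. and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Vakili, S., Bouziani, N., Jalali, S., Bernacchia, A. and Shiu, D. (2021). Optimal order simple regret for Gaussian process bandits. *NeurIPS*.
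- Vazquez, E. and Bect, J. (2010). Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *J. Stat. Plan. Inference* 140.
- Wang, H., Zhang, E., Ng, S. H. and Pedrielli, G. (2022). A model aggregation approach for high-dimensional large-scale optimization. arXiv:2205.07525.
- Wang, S., Xia, J., Wang, H. and Ng, S. H. (2026). Principled design of expected improvement for continuous simulation optimization. arXiv:2610.18434.
- Wang, Z., Hutter, F., Zoghi, M., Matheson, D. and de Freitas, N. (2016). Bayesian optimization in a billion dimensions via random embeddings. *JAIR* 55.
- Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.
- Yarotsky, D. (2013). Examples of inconsistency in optimization by expected improvement. *J. Global Optim.* 56.

## Appendix A. Preliminary Bounds

Write $\Delta_n=\min_{j\le n}f(x_j)-f^*$, and let $e_n=\max_{j\le n}|\bar y_j-f(x_j)|$ in iteration $n$. Then $\Delta_n$ is nonincreasing, and

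$$\mathcal E_n\le\Delta_n+2e_n.\tag{2}$$

### A.1 Kernels and submodels

The Matérn RKHS on $\mathbb R^{d_0}$ is $H^{\nu+d_0/2}$ with an equivalent norm (Wendland, 2005, Chapter 10). The equivalence is uniform under Assumption 2, and $\Omega$ only adds constant functions. We use three consequences.

**(K1)** $\|K_z\|\le C$ and $\|K_z-K_{z'}\|\le\omega(|z-z'|)$, where $\omega$ is nondecreasing and $\omega(0+)=0$. If $\nu<1$, we may take $\omega(r)=Cr^\nu$.

**(K2)** For $0<r\le1$ and any $z$, some $g$ with $\|g\|\le Cr^{-\nu}$ equals one at $z$ and vanishes outside the open ball of radius $r$ about $z$. This follows by rescaling a smooth bump.

**(K3)** If $\|u\|\le1$, then on any ball of radius $r$, the function $u$ is within $Cr^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$.

To prove (K3), remove the constant part of $u$ and put $l=\lfloor\nu\rfloor+1$. Cauchy–Schwarz gives

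$$\int_{|\zeta|>1/r}|\hat u(\zeta)|\,d\zeta\le Cr^\nu,\qquad\int_{|\zeta|\le1/r}|\zeta|^l|\hat u(\zeta)|\,d\zeta\le Cr^{\nu-l}.$$

So the Taylor polynomial of degree $l-1$ of the low-frequency part suffices.

**Lemma 2.** *For arbitrary data, every submodel satisfies the following at every $z$.*

*(a) $|\mu_i(z)-g(z)|\le R_i(g)W_i(z)$ for all $g\in\mathcal H$.*

*(b) $|\mu_i(z)|\le C\hat\sigma_i$.*

*(c) For $j\in I_i$ and $\gamma=\omega(|z-z_j|)+\lambda_j$, we have $W_i(z)\le\gamma$ and $|\mu_i(z)-\bar y_j|\le2\hat\sigma_i\gamma$.*

*(d) $W_i(z)\ge c\min\{1,\min_{j\in I_i}|z-z_j|\}^\nu$.*

*Proof.* For all $g$ and $a$,

$$g(z)-a^\top\bar y=\Bigl\langle g,K_z-\sum_ja_jK_{z_j}\Bigr\rangle+\sum_ja_j\bigl(g(z_j)-\bar y_j\bigr).$$

Hölder's inequality and Cauchy–Schwarz give $|g(z)-a^\top\bar y|\le R_i(g)Q_z(a)$. Taking $a=a(z)$ proves (a).

Apply this bound to both $a(z)$ and a general $a$, and take the infimum over $g$. The result is $|\mu_i(z)-a^\top\bar y|\le2\hat\sigma_iQ_z(a)$. Taking $a=0$ gives (b), and taking the $j$-th unit vector gives (c).

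If $g$ vanishes at every $z_j$, then $|g(z)|\le\|g\|Q_z(a)$ for all $a$. Thus (K2) gives (d). ∎

### A.2 Bounds for EI

Put $\bar\sigma=\sum_iw_i\hat\sigma_i\ge1$ and $V(x)=\sum_iw_i\hat\sigma_iW_i(\psi_i(x))$. Then $V/\sqrt m\le v\le V$. The function $\tau$ is positive and increasing, with $t^+\le\tau(t)\le t^++1$. Hence

$$(\bar y_n^*-\mu)^+\le\mathrm{EI}\le(\bar y_n^*-\mu)^++V.\tag{3}$$

For $\beta\ge0$ and $c_\beta=\tau(-\beta\sqrt m)/\sqrt m$, we also have

$$\mu(x)-\bar y_n^*\le\beta V(x)\quad\Longrightarrow\quad\mathrm{EI}(x)\ge c_\beta V(x).\tag{4}$$

Suppose that all nuggets are at most $\lambda$, and that each $I_i$ contains some $j$ with $|\psi_i(x)-\psi_i(x_j)|\le r$. Since $\bar y_n^*\le\bar y_j$, Lemma 2(c) and (3) give

$$\mathrm{EI}(x)\le3\bar\sigma\bigl(\omega(r)+\lambda\bigr).\tag{5}$$

### A.3 Noise and subsampling

For $n\ge2n_0$, the *window of $n$* consists of the iterations $t$ with $n/2\le t<n$. Each proof below calls certain embedding tuples *good*, and an iteration is good if its tuple is.

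**Lemma 3.**

*(a) With probability at least $1-\delta/4$, we have $e_t\le\sigma_0\sqrt{6L_t/s_t}$ for all $t$. In particular, $e_t\to0$ almost surely.*

*(b) For each $t$ in the window, let $x_1,\dots,x_t$ determine a family of at most $(n+1)^\kappa$ subsets of $\{1,\dots,t\}$. Put $b=\lceil(\kappa+m+3)L_n/\alpha\rceil$. Except with probability $\delta/(8n^2)$, in every iteration of the window, each member of size at least $b$ meets every $I_i$.*

*(c) Suppose a tuple is good with probability at least $\pi$, and $\pi n\ge48L_n$. Except with probability $\delta/(8n^2)$, the window has at least $\pi n/6$ good iterations.*

*Proof.* (a) Let $S_M$ be the sum of the first $M$ noise terms at one point. Apply Ville's inequality to $\exp(\theta S_M-M\theta^2\sigma_0^2/2)$ with $\theta=\pm r/\sigma_0^2$. It gives

$$\mathbb P\Bigl(\sup_{M\ge s}|S_M|/M>r\Bigr)\le2e^{-sr^2/(2\sigma_0^2)}.$$

This covers adaptive replication counts. A union bound over points and iterations gives failure probability at most $\sum_t2te^{-3L_t}\le\delta/4$. The almost sure claim follows because $\delta$ is arbitrary.

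(b) By Assumption 3, the failure probability is at most $nm(n+1)^\kappa e^{-\alpha b}\le e^{-2L_n}$.

(c) The window has at least $n/3$ iterations, so Chernoff's bound gives failure probability at most $e^{-\pi n/24}\le e^{-2L_n}$. ∎

Fix a partition of $\mathcal S$ into $J$ cells. Call iteration $t$ *covered* if every $I_i$ indexes a point in the cell of $x_{t+1}$. Apply Lemma 3(b), with $\kappa=1$, to the index sets of the occupied cells. On its event, each uncovered iteration adds a point to a cell holding fewer than $b$ points. Therefore

$$\text{the window has at most }Jb\le CJL_n\text{ uncovered iterations.}\tag{6}$$

Using (a) once, and (b) and (c) once for each $n$, has total failure probability below $\delta$.

## Appendix B. Proofs of Lemma 1 and Theorem 1

### B.1 Proof of Lemma 1

For each rational $r>0$, fix a finite partition of $\mathcal X$ into cells whose images under $\psi$ have diameter at most $r$. Call a tuple $r$-good if every $\psi_i$ is uniformly within $r$ of $\psi$. This has positive probability.

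Lemma 3, (6) and the Borel–Cantelli lemma show that, almost surely, for every rational $r$, infinitely many iterations are both $r$-good and covered. Almost surely, also $\sup_t|\bar y_t^*|<\infty$ and the largest nugget $\lambda^{(t)}$ tends to zero. Fix such an outcome.

Suppose density fails. Then there are $x^\circ\in\mathcal X$ and $\rho\in(0,1]$ with $|\psi(x_j)-\psi(x^\circ)|\ge3\rho$ for all $j$. In an $r$-good iteration with $r\le\rho$, every embedded design point is at distance at least $\rho$ from $\psi_i(x^\circ)$. Lemma 2(d) and (b) give

$$V(x^\circ)\ge c\rho^\nu\bar\sigma,\qquad\mu(x^\circ)-\bar y_t^*\le\Bigl(C+\sup_s|\bar y_s^*|\Bigr)\bar\sigma .$$

By (4), $\mathrm{EI}(x^\circ)\ge c'\bar\sigma$, where $c'>0$ depends on neither $r$ nor $t$.

If the iteration is also covered, each $I_i$ contains some $j$ with $|\psi_i(x_{t+1})-\psi_i(x_j)|\le3r$. The search rule and (5) then give

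$$c'\bar\sigma/2\le\mathrm{EI}(x_{t+1})\le3\bar\sigma\bigl(\omega(3r)+\lambda^{(t)}\bigr).$$

Cancel $\bar\sigma$, let $t\to\infty$ along these iterations, and then let $r\to0$. This gives $c'\le0$, a contradiction. ∎

### B.2 Proof of Theorem 1

Gaussian matrices have full support. So every linear map into $\mathbb R^{d_0}$ of the features being embedded is reachable.

(a) For $x^\circ\in\mathcal X$, take $\psi(x)=(|x|^2-2x^\top x^\circ,0,\dots,0)$. Then

$$|\psi(x_j)-\psi(x^\circ)|=|x_j-x^\circ|^2 .$$

By Lemma 1, $x^\circ$ is almost surely in the closure of the design. Applying this to a countable dense set of points $x^\circ$ proves density. Continuity gives $\Delta_n\to0$, and (2) gives $\mathcal E_n\to0$.

(b) Let $f$ depend only on $Ax$, where $A$ has $d_0$ rows, and let $x^*$ be a minimizer. By Lemma 1 and compactness, the closure of the design contains some $x'$ with $Ax'=Ax^*$. Thus $f(x')=f^*$, so $\Delta_n\to0$ and (2) applies.

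(c) Use the weights $(1,0,\dots,0)$ and Example 1 with $k=d_0$, from an initial design containing no minimizer. The example uses only that EI is constant on the fibers of the embedding. It therefore applies to any admissible search point of Algorithm 1. ∎

## Appendix C. Proof of Theorem 2

### C.1 Cells and good iterations

In (C), treat $\mathcal S$ as one *patch*, whose *local coordinates* are the active coordinates. In (G), a patch consists of the points assigned to one $k$-face, and its local coordinates are the free coordinates of that face. For $h\le1$, divide each patch by a grid of side at most $h$ in local coordinates. This gives at most $Ch^{-k}$ cells.

Let $x^*\in\mathcal S$ be a global minimizer. Let $\varrho$ be the Euclidean distance in the active coordinates in (C), and in all coordinates in (G). In both cases, $f(x)-f^*\le B\varrho(x,x^*)^\nu$. Call a tuple good if, for all $i$ and all $x,x'\in\mathcal S$,

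$$|\psi_i(x)-\psi_i(x')|\le\Lambda\varrho(x,x'),\qquad|\psi_i(x)-\psi_i(x^*)|\ge\varrho(x,x^*)/\Lambda .$$

In (C), this holds with $\Lambda=1$ and probability at least $\pi=\binom dk^{-m}$.

In (G), the set $\mathcal S_k-x^*$ lies in a union of $2^{d-k}\binom dk$ subspaces of dimension at most $k+1$. On each of them, the least singular value of $\Pi_i$ is almost surely positive, and its law depends only on the dimensions. By a union bound, some $\Lambda\ge1$ independent of $x^*$ gives probability at least $\pi=1/2$.

### C.2 Comparison of EI

Put $h=(C_1L_n/n)^{1/k}$ and $\varepsilon=\sigma_0\sqrt{6L_n/s_{\lceil n/2\rceil}}$, and work on the events of Lemma 3. Then $\varepsilon$ bounds $e_n$, and it bounds $e_t$ and the nuggets throughout the window. By (2), it suffices to show that $\Delta_n\le C(h^\nu+\varepsilon)$.

Let $\rho=\min\{1,(\Delta_n/B)^{1/\nu}\}$, so that $\Delta_n\le2B\rho^\nu$. We may assume $h\le1$ and $\varepsilon<\rho^\nu$, since otherwise the claim is immediate. For large $C_1$, Lemma 3(c) and (6) provide an iteration $t$ in the window that is good and covered.

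In that iteration, set $\rho_i=\min\{1,\min_{j\in I_i}\varrho(x_j,x^*)\}$. The Hölder condition gives $\rho_i\ge\rho$, and Lemma 2(d) gives $W_i(\psi_i(x^*))\ge c\rho_i^\nu$.

If $\rho_i<1$, apply Lemma 2(c) at the point $x_j$ attaining $\rho_i$. Since $\bar y_j-\bar y_t^*\le B\rho_i^\nu+2\varepsilon$, we obtain

$$\mu_i(\psi_i(x^*))-\bar y_t^*\le B\rho_i^\nu+2\varepsilon+2\hat\sigma_i(C\rho_i^\nu+\varepsilon)\le C\hat\sigma_i\rho_i^\nu .$$

If $\rho_i=1$, the final bound follows from Lemma 2(b) and $|\bar y_t^*|\le B+1$.

Summing with the weights gives $\mu(x^*)-\bar y_t^*\le CV(x^*)$. By (4), $\mathrm{EI}(x^*)\ge c\bar\sigma\rho^\nu$. Because the iteration is good and covered, (5) gives $\mathrm{EI}(x_{t+1})\le C\bar\sigma(h^\nu+\varepsilon)$. The search rule now yields $\rho^\nu\le C(h^\nu+\varepsilon)$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Good iterations

Use the patches of Appendix C. We claim that, with some probability $\pi>0$, every $\psi_i$ has the following two properties. Such tuples are good.

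1. On each patch, $\psi_i$ is an affine, $\Lambda$-Lipschitz function of the local coordinates.
2. $f_0=g_i\circ\psi_i$ on $\mathcal S$ for some $g_i$ with $\|g_i\|\le C$.

In (C), both hold when every $\psi_i$ keeps the active coordinates.

In (G), we use the dimension count behind Whitney's embedding theorem. For a face $F$ with center $o_F$, put $\tilde F=F\times\{o_F\}$. Distinct sets $\tilde F$ are at distance at least one. Each difference $\tilde F-\tilde F'$, including the case $F=F'$, lies in a subspace of dimension at most $2k+1$.

Choose $\Lambda$ so that, with probability at least $1/2$, every $\Pi_i$ has singular values in $[1/\Lambda,\Lambda]$ on all these subspaces. Property 1 follows. Moreover, the sets $\Pi_i\tilde F$ are $1/\Lambda$-separated, and each is a uniformly nondegenerate affine image of $[-1,1]^k$.

For each $F$, carry the extension of $f_0|_F$ to the affine span of $\Pi_i\tilde F$. By the trace theorem, restriction from $H^{\nu+d_0/2}(\mathbb R^{d_0})$ to $H^{\nu+k/2}$ of a $k$-plane has a bounded right inverse, so this function extends to $\mathbb R^{d_0}$ with norm at most $C$. Multiply it by a smooth cutoff that equals one on $\Pi_i\tilde F$ and vanishes beyond distance $1/(2\Lambda)$. The derivatives of the cutoff can be bounded in terms of $\Lambda$ and $d_0$. Summing over $F$ gives property 2.

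For the rest of the proof, work on the events of Lemma 3, so that $e_t\le\bar\lambda_t$ for all $t$. The sequence $\bar\lambda_t$ decreases because $L_t>2$. Let $x^\circ\in\mathcal S$ minimize $f_0$ over $\mathcal X$. Then $|f_0(x^\circ)-f^*|\le\eta$, and always $\Delta_t\le C+2\eta$.

Until Section D.4, fix $n\ge2n_0$ with $\eta\le\bar\lambda_n$, and put

$$h=(C_1L_n^2/n)^{1/k},\qquad\rho=h^\nu,\qquad C_1\ge2 .$$

Then $\eta\le\bar\lambda_t\le\rho$ in the window. We shall prove $\Delta_n\le C\rho$, so we may assume $h\le1$. Use the cells of side at most $h$.

Call a good iteration $t$ *wide* if $W_i(\psi_i(x_{t+1}))>C_2\rho$ for some $i$, and *narrow* otherwise. The constant $C_2$ is fixed below. No constant in Sections D.2 and D.3 depends on $C_1$.

### D.2 Few iterations are wide

The count combines an ε-net argument (Haussler and Welzl, 1987) with an eluder-type argument (Russo and Van Roy, 2013). The determinant step is that of barycentric spanners (Awerbuch and Kleinberg, 2008).

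*A witness function.* Consider a wide iteration $t$ and a submodel $i$ that makes it wide. Put $z=\psi_i(x_{t+1})$. Give $\mathcal H\times\mathbb R^{I_i}$ the norm $(\|g\|^2+\|a\|_1^2)^{1/2}$. Then $W_i(z)$ is the distance from $(K_z,0)$ to the subspace of pairs $(\sum_ja_jK_{z_j},\bar\lambda_ta)$.

By Hahn–Banach, some functional $(u,u')$ with $\|u\|^2+\|u'\|_\infty^2\le1$ annihilates this subspace and attains the distance. Annihilation means $u(z_j)=-\bar\lambda_tu'_j$. Hence

$$\|u\|\le1,\qquad|u(z_j)|\le\rho\quad(j\in I_i),\qquad u(z)>C_2\rho .$$

*A witness polynomial.* Rescale the grid cube of $x_{t+1}$ to $[0,1]^k$. Let $\phi(x)\in[0,1]^q$ list the monomials of degree at most $\lfloor\nu\rfloor$ in the rescaled coordinates.

By (K3) and property 1, for some constant $C_3>1$, the composition of $u$ with the affine map of the patch is within $(C_3-1)\rho$ of such a polynomial on the whole cube. This polynomial is bounded by $C$ on the cube, so its coefficients are bounded by $C$.

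Set $C_2=(2q+1)C_3$ and divide the coefficients by $C_3\rho$. We obtain $\theta_t\in\mathbb R^q$ with $\|\theta_t\|_\infty\le G:=C/\rho$, where $G\ge1$, such that

$$\theta_t^\top\phi(x_{t+1})>2q,\qquad|\theta_t^\top\phi(x_j)|\le1\quad\text{for all }j\in I_i\text{ with }x_j\text{ in the cell}.\tag{7}$$

*From the subset to the whole design.* Consider all index sets of the form

$$\{j\le t:\ x_j\text{ lies in a given cell and }\theta^\top\phi(x_j)>1\},\qquad\theta\in\mathbb R^q.$$

Half-spaces in $\mathbb R^q$ have VC dimension $q+1$, so Sauer's lemma bounds the number of these sets by $(n+1)^{q+2}$. The family depends only on $x_1,\dots,x_t$, so Lemma 3(b) applies with $b\le CL_n$.

By (7), the sets for $\theta_t$ and $-\theta_t$ both miss $I_i$. Hence fewer than $2b$ earlier points in the cell satisfy $|\theta_t^\top\phi(x_j)|>1$.

Color the wide iterations of each cell in time order with $2b$ colors. Give $t$ a color not used by any iteration that selected one of these exceptional points. Then, within a color class,

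$$|\theta_t^\top\phi(x_{t'+1})|\le1\quad\text{whenever }t'<t.$$

*The size of a color class.* Start a list with the $q$ unit vectors divided by $G$, and append the vectors $\phi(x_{t+1})$ of the class in time order. Before appending $\phi(x_{t+1})$, choose $q$ listed vectors with the largest absolute determinant. Each has inner product with $\theta_t$ at most one in absolute value.

By (7), the expansion of $\phi(x_{t+1})$ in this basis has a coefficient larger than two in absolute value. So the largest determinant more than doubles. It starts at $G^{-q}$ and, by Hadamard's inequality, never exceeds $q^{q/2}$. Since $\rho\ge n^{-\nu/k}$, the class has at most $q\log_2(G\sqrt q)\le CL_n$ members.

Summing over colors and cells, the number of wide iterations in the window is at most

$$Ch^{-k}L_n^2=Cn/C_1.\tag{8}$$

### D.3 Narrow iterations reduce the gap

In a good iteration, $|\bar y_j-f_0(x_j)|\le e_t+\eta\le2\bar\lambda_t$. Since $p'=\infty$, property 2 gives $R_i(g_i)\le\beta$ for a constant $\beta\ge1$. Therefore $1\le\hat\sigma_i\le\beta$, and Lemma 2(a) gives $|\mu-f_0|\le\beta V$ on $\mathcal S$. In particular,

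$$\bar y_t^*-\mu(x^\circ)\ge\Delta_t-2\rho-\beta V(x^\circ).$$

We now argue as in Bull (2011). If $\Delta_t\ge2\rho$, then (4) gives $V(x^\circ)\le\mathrm{EI}(x^\circ)/c_\beta$. Together with (3), this yields

$$\mathrm{EI}(x^\circ)\ge c_0(\Delta_t-2\rho),\qquad c_0=(1+\beta/c_\beta)^{-1}.$$

The same inequality is trivial when $\Delta_t<2\rho$.

If the iteration is narrow, then $V(x_{t+1})\le\beta C_2\rho$. By (3),

$$\mathrm{EI}(x_{t+1})\le\Bigl(\min_{j\le t}f(x_j)-f(x_{t+1})\Bigr)^++C\rho=\Delta_t-\Delta_{t+1}+C\rho .$$

The search rule therefore gives

$$\Delta_{t+1}\le(1-c_0/2)\Delta_t+C\rho.\tag{9}$$

### D.4 Conclusion

Choose $C_1$ large. Since $h\le1$ means $n\ge C_1L_n^2$, Lemma 3(c) applies. By (8), the window has at least $\pi n/12$ narrow iterations. For large $C_1$, we also have

$$(1-c_0/2)^{\pi n/12}\le n^{-\nu/k}\le\rho.$$

The gap is at most $C$ at the start of the window and never increases. Iterating (9) gives $\Delta_n\le C\rho\le C\bar\lambda_n$ whenever $n\ge2n_0$ and $\eta\le\bar\lambda_n$.

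Now suppose $\eta>\bar\lambda_n$. If $\eta\le\bar\lambda_{2n_0}$, let $n'$ be the last index with $\bar\lambda_{n'}\ge\eta$. Then

$$\Delta_n\le\Delta_{n'}\le C\bar\lambda_{n'}\le C2^{\nu/k}\bar\lambda_{n'+1}\le C\eta .$$

If instead $\eta>\bar\lambda_{2n_0}\ge(2n_0)^{-\nu/k}$, then $\Delta_n\le C+2\eta\le C\eta$. In every case, (2) completes the proof. ∎

## Appendix E. Proof of Corollary 1

In both theorems, $\mathcal E_n=\widetilde O(n^{-\nu/k})$ and $N=\widetilde O(n^{1+2\nu/k})$. This gives the upper bound.

The lower bound is the standard bump argument, used by Scarlett et al. (2017) for the returned point. We give it for the returned value. Let the noise be $\mathcal N(0,\sigma_0^2)$, and put $h=N^{-1/(2\nu+k)}$. In the first $k$ coordinates, place $J\ge ch^{-k}$ smooth negative bumps of width $h$ and depth $c_1h^\nu$, with disjoint supports inside $(-1,1)^k$.

For small $c_1$, each bump is $B$-smooth, and it satisfies the conditions of Theorem 2 when $\nu<1$. In (G), note that a bump vanishes on every $k$-face whose free coordinates are not the first $k$.

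Under $f=0$, some support receives at most $N/J$ replications in expectation. The Kullback–Leibler divergence from the law under zero to the law under that bump is at most $c_1^2h^{2\nu}N/(2\sigma_0^2J)$, which is at most $1/2$ for small $c_1$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two minimum values differ by $c_1h^\nu$. Hence, under one of the two objectives, any estimate of $f^*$ errs by at least $c_1h^\nu/2$ with probability at least $1/4$. ∎
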